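# The Depth and Precision of Encrypted PCA with a Delayed Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homomorphic encryption has no cheap division. Encrypted principal component analysis (PCA) can avoid it by returning an eigenvector of unknown length, which the client normalizes. We determine the multiplicative depth of this task. We allow all deterministic arithmetic circuits, with linear operations free. The input is an $n\times n$ matrix $0\preceq A\preceq I$ with eigengap $\delta$, and the circuit must succeed for every unit start vector whose overlap with the top eigenvector is at least $1/n$.

Let $\delta\ge n^{-1/2+\alpha}$ for a fixed $\alpha>0$. We prove that the optimal depth is $\log_2(\delta^{-1}\log n)+O(1)$. Thus repeated squaring is optimal up to a constant number of levels, and the square-root speed-up of the Lanczos method is unattainable. With $b$ bits of fixed-point precision, where $C\log^5 n\le b\le 1/(6\delta)$, the optimal depth is $\log_2(\sqrt n/(b\delta))+O(\log\log n)$. A new algorithm attains this bound.

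For $\delta\le 1/n$ and unrestricted precision, the optimal depth is $\Theta(\log n+\log\log(1/\delta))$, and $\mathrm{poly}(n,\log(1/\delta))$ bits suffice to attain it.

## 1 Introduction

Principal component analysis (PCA) summarizes a data set by the leading eigenvectors of its covariance matrix. When the data are sensitive, a client can encrypt the matrix with a homomorphic encryption (HE) scheme such as CKKS [8] and have a server compute the eigenvectors. The server then evaluates an arithmetic circuit. The multiplicative depth of the circuit governs the ciphertext modulus or the number of bootstrappings, and its precision governs the cost of each level.

The usual eigenvector algorithms rescale their iterates at every step, and rescaling is not a polynomial operation. Cheon, Choe, Jung, Kim, Lee and Park [7] gave a division-free iteration whose only normalization is left to the client. They also pointed out why the power method is awkward in this setting. Its iterates explode or vanish unless they are divided by good constants, and choosing those constants already requires the top eigenvalue.

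This raises two questions about all circuits. How shallow can PCA be when the normalization is delayed? Is the explosion of the iterates a defect of the power method, or is it the price of low depth?

### 1.1 Our contribution.

Let $\delta$ be the gap between the two largest eigenvalues of an $n\times n$ matrix $0\preceq A\preceq I$. Logarithms are binary. Fix $0<\alpha<1/2$ and let $n$ be large.

**Optimal depth.** For $\delta\ge n^{-1/2+\alpha}$, every circuit for the top eigenvector has depth at least $\log(\delta^{-1}\log n)-O_\alpha(1)$, which repeated squaring attains (Corollary 1). If the second eigenvalue were public, a Chebyshev filter would have depth $\frac12\log(1/\delta)+\log\log n+O(1)$. So not knowing the eigenvalues doubles the coefficient of $\log(1/\delta)$.

The explosion is also unavoidable. If $\delta\le\alpha/4$, every circuit of depth at most $(\frac12-\alpha)\log n$ needs $\Omega_\alpha(\delta^{-1}\log n)$ bits of precision.

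The same argument covers a client who receives $S$ vectors and may take any linear combination of them. For $\delta\ge n^{-1/3}$ and $S\le\delta^{-1/2}$, the optimal depth is then $\log(1/(\delta S))+\Theta(\log\log n)$.

**Trade-off between depth and precision.** With fewer bits, the dimension enters the depth, and each doubling of the precision saves one level, up to a lower-order term. We prove the lower bound in Theorem 2 and give a matching algorithm in Theorem 3.

Table 1: Optimal depth for $\delta\ge n^{-1/2+\alpha}$, where $C$ is an absolute constant.

| Precision $b$ | Optimal depth |
|---|---|
| $C\log^5 n\le b\le 1/(6\delta)$ | $\log(1/\delta)+\frac12\log n-\log b+O_\alpha(\log\log n)$ |
| $b\ge C\delta^{-1}\log n$ | $\log(1/\delta)+\log\log n+O_\alpha(1)$ |

**Small gaps.** The restriction on $\delta$ cannot be dropped. With $\mathrm{poly}(n,\log(1/\delta))$ bits, depth $O(\log n+\log\log(1/\delta))$ suffices. In this depth one obtains, all at once, every eigenvector that has a $\delta$-separated eigenvalue and overlap at least $1/n$ with the start vector (Theorem 4). For unrestricted precision, this determines the optimal depth up to a constant factor in all regimes of $n$ and $\delta$ (Corollary 3).

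**Scope.** The lower bounds concern deterministic circuits that succeed for every start vector of overlap at least $1/n$, as the power method does. We do not prove them for randomized circuits that may fail with constant probability. Non-arithmetic operations, such as digit extraction by functional bootstrapping, are outside the model. Depth counts only products of two encrypted values. The results are asymptotic, and we report no implementation.

### 1.2 Prior works.

**Homomorphic PCA.** Pereira and Aranha [17] rescale the power method by preset constants. Lu et al. [12], Rathee et al. [18] and Panda [16] develop further encrypted power methods. The iteration of [7] comes with an asymptotic convergence statement and no rate. Methods of asymptotically optimal complexity are known for comparing two numbers [9], where the output has a fixed scale. We know of no earlier depth lower bound for an eigenvector that is required only up to scale and may be computed by any circuit.

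**Lower bounds for eigenvectors.** The bounds of [20, 6, 1] count matrix–vector products. They have the square-root dependence of the Lanczos method, and they do not apply to circuits that read all entries of $A$. Zhang [22] finds the degree thresholds for estimators $q(A)\mathbf g$, with $q$ a univariate polynomial, on spiked and unspiked GOE matrices. Our circuits may adapt their filter to $A$ through traces, Rayleigh quotients or any other polynomial information.

**Polynomial methods.** Lemma 4 uses the symmetrization of Minsky and Papert [13] together with Markov's inequality, as Nisan and Szegedy [15] do for OR. Applying such a step level by level to force exponential growth is Beigel's idea for ODD-MAX-BIT [2]. We apply it to the length of the output as the top eigenvalue rises. Bounds on polynomial growth then turn it into bounds on the degree.

Searching for a threshold and then filtering is familiar from quantum ground-state preparation [11]. The hierarchy of counts in Section 4, which exchanges precision for depth, appears to be new. Section 5 builds on Newman's rational approximation [14] and on clearing denominators as in [3].

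## 2 Preliminaries

**Notations.** Throughout, $n\ge2$ and $0<\delta\le1/2$. We write $\log$ for the binary logarithm and $\ln$ for the natural one. Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\angle$ is the angle between two lines. $T_k$ is the $k$-th Chebyshev polynomial, and $\sigma(u)=1/(1+e^{-u})$. Implied constants are absolute unless a subscript says otherwise.

### 2.1 Homomorphic evaluation

A *circuit* consists of product gates, which multiply two values, and linear gates, which form an affine combination with public real coefficients. The *weight* of a linear gate is the sum of the absolute values of its coefficients. The outputs are distinct gates that feed no other gate. The *depth* is the largest number of product gates on a path. A circuit of depth $d$ computes polynomials of degree at most $2^d$.

The identities $T_{2k}=2T_k^2-1$ and $T_{2k+1}=2T_kT_{k+1}-T_1$ give $T_0,\dots,T_m$ of a scalar or a matrix in depth $\lceil\log m\rceil$. A polynomial bounded by $M$ on an interval has Chebyshev coefficients of absolute value at most $2M$ with respect to that interval.

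### 2.2 Principal component analysis

An input $(A,\mathbf g)$ is *admissible* if $\mathbf g\in\mathbb R^n$ is a unit vector and $A$ is symmetric with eigenvalues $1\ge\lambda_1\ge\dots\ge\lambda_n\ge0$. Let $\mathbf v_1,\dots,\mathbf v_n$ be corresponding orthonormal eigenvectors. The input is *good* if moreover
$$\lambda_1-\lambda_2\ge\delta,\qquad |\langle\mathbf g,\mathbf v_1\rangle|\ge1/n.$$
A uniformly random $\mathbf g$ meets the second condition with probability $1-O(n^{-1/2})$.

**Definition 1.** A *PCA circuit with $S$ outputs and error $\varepsilon$* maps $(A,\mathbf g)$ to $Y\in\mathbb R^{n\times S}$. On every good input, the column space of $Y$ must contain some $\mathbf y\ne\mathbf 0$ with $\sin\angle(\mathbf y,\mathbf v_1)\le\varepsilon$. The circuit has *precision* $b\in\mathbb N$ if the following hold.

1. All weights, and all gate values on admissible inputs, have absolute value at most $2^b$.
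2. The guarantee persists when an arbitrary error of absolute value at most $2^{-b}$ is added to each input and each gate.

Unless stated otherwise $S=1$, so the client only normalizes the output $\mathbf y$. Let $d(n,\delta)$ be the least depth of a PCA circuit, and let $d(n,\delta,b)$ be the least depth at precision $b$. We prove lower bounds for $\varepsilon=1/2$ and upper bounds for $\varepsilon=1/n$. The results therefore hold for every $\varepsilon$ in between, and we omit it from the notation.

**Lemma 1.** *Let a PCA circuit have error $1/(2n)$ and at most $\ell$ gates on each path. Suppose that its weights, and its values on admissible inputs, are bounded by $M\ge2$. Suppose also that $\|\mathbf y\|\ge\mu$ on good inputs, where $0<\mu\le1$. Then it has error $1/n$ at precision $O(\ell\log M+\log(n/\mu))$.*

*Proof.* If the arguments of a gate have errors at most $\eta\le1$, its value has error at most $3M\eta+2^{-b}$. Choose $b$ with $\sqrt n(4M)^\ell2^{-b}\le\mu/(2n)$. By induction all errors are at most $(4M)^\ell2^{-b}$. The output then turns by an angle of sine at most $1/(2n)$. □

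**Power iterates.** The next lemma follows from the standard estimates for the power method and for Krylov spaces.

**Lemma 2.** *(a) There is a PCA circuit of error $1/n$, depth $\log(\delta^{-1}\log n)+O(1)$ and precision $O(\delta^{-1}\log n)$.*

*(b) For $S\le\delta^{-1/2}$, there is one with $S$ outputs, error $1/n$ and depth at most $\log(1/(\delta S))+2\log\log n+O(1)$.*

*Proof.* Let $\bar A=(I+A)/2$, with eigenvalues $\mu_i\in[1/2,1]$.

(a) Let $m$ be the least power of two with $m\ge6\delta^{-1}\ln n$. Compute $\mathbf y=\bar A^m\mathbf g$ by repeated squaring. Since $\mu_2/\mu_1\le1-\delta/2$, we have $\tan\angle(\mathbf y,\mathbf v_1)\le ne^{-m\delta/2}\le1/(2n)$. Also $\|\mathbf y\|\ge2^{-m}/n$. In operator norm, each matrix product at most triples an earlier error below $1$ and adds $O(n^22^{-b})$. Hence $b=m+O(\log(mn))$ suffices.

(b) Put $L=5\log n$ and $k=S-1$. If $k\le L$, use (a). Otherwise let $m=\lceil L^2/(\delta k)\rceil$ and output $\bar A^m\mathbf g,\dots,\bar A^{m+k}\mathbf g$. The depth is as stated because $k\le1/(\delta S)$. The span contains $q(\bar A/\mu_2)\mathbf g$, where
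$$q(x)=x^m\,T_k\big(1+m(x-1)/k\big).$$
For $x\in[0,1]$, put $t=m(1-x)/k$. If $t\le2$ then $|q(x)|\le1$, and if $t>2$ then $|q(x)|\le(2te^{-t})^k\le1$. On the other hand $\mu_1/\mu_2\ge1+\delta/2$, so
$$q(\mu_1/\mu_2)\ge\tfrac12\big(1+\sqrt{\delta m/k}\big)^k\ge\tfrac12(1+L/k)^k\ge n^5/2.$$
The tangent of the angle is thus at most $2n^{-4}\le1/n$. □

### 2.3 Polynomial approximation

We use the following known facts.

**(F1)** (Markov [5].) If a polynomial of degree at most $m$ maps $[0,1]$ into an interval of length $R$, then its derivative is bounded by $m^2R$ on $[0,1]$.

**(F2)** (Chebyshev, Bernstein [5].) Let $\deg p\le m$ and $|p|\le M$ on $[-1,1]$. Then $|p(x)|\le M(2|x|)^m$ for real $|x|\ge1$. For complex $z$, we have $|p(z)|\le M(|z|+\sqrt{1+|z|^2})^m\le Me^{m|z|}$.

**(F3)** ([19, Theorem 3.3].) For $B\ge1$ and $R>0$, some polynomial of degree $O(B+\sqrt{BR})$ is within $e^{-B}$ of $e^{-x}$ on $[0,R]$.

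**(F4)** ([10, Lemma 25], rescaled.) For $0<a\le1$ and $0<\eta<1/2$, some polynomial $\chi$ of degree $O(a^{-1}\log(1/\eta))$ satisfies $0\le\chi\le1$ on $[-3,1]$, with $\chi\ge1-\eta$ on $[-3,0]$ and $\chi\le\eta$ on $[a,1]$.

**(F5)** For $\beta\ge1$, real $s$ and $0<\eta<1/2$, some polynomial of degree $O(\beta\log(\beta/\eta))$ is within $\eta$ of $\sigma(\beta(x-s))$ on $[0,1]$. This follows from Bernstein's theorem [21, Theorem 8.2], since $\sigma$ is analytic and bounded by $1$ for $|\mathrm{Im}\,u|\le\pi/2$.

In (F3) and (F5) we may take the polynomial to lie above the function, by halving the error and adding a constant.

## 3 Lower bounds for arithmetic PCA

A PCA circuit may choose the length of its output freely, so inequalities for bounded polynomials do not apply to it directly. We show that a circuit of degree well below $\sqrt n$ has little real freedom. Its maximal output length must grow by a large factor each time the top eigenvalue rises by $\delta$.

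### 3.1 Main bounds

**Theorem 1.** *Let a PCA circuit with $S$ outputs and error $1/2$ have depth $d$. Put $D=2^d$ and $\kappa=\ln\big(n/(27S^3D^2)\big)$. Then*
$$15\,\delta SD\ge\kappa.\tag{3.1}$$
*If the circuit has precision $b$, then also*
$$2\,\delta S\,(3b+\ln 2n)\ge\kappa.\tag{3.2}$$

**Corollary 1.** *Fix $0<\alpha<1/2$, and let $n$ be sufficiently large.*

*(a) If $\delta\ge n^{-1/2+\alpha}$, then $d(n,\delta)=\log(\delta^{-1}\log n)+O_\alpha(1)$. The same holds for $d(n,\delta,b)$ when $b\ge C\delta^{-1}\log n$, for an absolute constant $C$.*

*(b) If $\delta\le\alpha/4$, a PCA circuit of depth at most $(\frac12-\alpha)\log n$ and precision $b$ has $b\ge\alpha\ln n/(6\delta)$.*

*(c) If $\delta\ge n^{-1/3}$ and $S\le\delta^{-1/2}$, the least depth with $S$ outputs is $\log(1/(\delta S))+\Theta(\log\log n)$.*

*Proof.* The upper bounds are Lemma 2.

(a) If $D\ge n^{(1-\alpha)/2}$, then $D\ge\delta^{-1}\log n$. Otherwise $\kappa\ge\alpha\ln n-\ln27$, and (3.1) applies.

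(b) Here $\kappa\ge2\alpha\ln n-\ln27$ and $2\delta\ln2n\le\frac\alpha2\ln2n$. So (3.2) gives $6\delta b\ge\alpha\ln n$.

(c) Suppose that $SD\le\delta^{-1}\log n$, since otherwise we are done. Then $S^3D^2\le n^{5/6}\log^2n$, so $\kappa=\Omega(\log n)$. Now (3.1) gives $SD=\Omega(\delta^{-1}\log n)$. □

**Theorem 2.** *Let $b$ be an integer with $\log n\le b\le\min\{1/(6\delta),\sqrt n/120\}$. Consider a PCA circuit of error $1/2$ whose output entries are bounded by $2^b$ on admissible inputs, and whose output has length at least $2^{-b}$ on good inputs. Its depth is at least*
$$\log\frac{\sqrt n}{b\delta}-8.$$

Both hypotheses on the output hold at precision $b$, since errors at the output gates could cancel a shorter vector. The theorem makes no assumption on the intermediate values.

### 3.2 Proof of the bounds

We use only the inputs $A=\mathrm{diag}(\mathbf x)$ with $\mathbf x\in[0,1]^n$ and $\mathbf g=n^{-1/2}(1,\dots,1)^t$. Say that *$i$ leads at $\mathbf x$* if $x_i\ge x_j+\delta$ for all $j\ne i$. In that case the input is good, and we may take $\mathbf v_1=\mathbf e_i$.

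A *witness of width $S$ and degree $m$* on an interval $J$ is a family of polynomials $Q\not\equiv0,Q_1,\dots,Q_n$ of degree at most $m$ such that, on $J^n$,
$$Q_i\ge0,\qquad \sum_iQ_i\le SQ,\qquad Q_i(\mathbf x)\ge Q(\mathbf x)/3\ \text{ whenever $i$ leads at }\mathbf x.$$

**Lemma 3.** *A circuit as in Theorem 1 yields a witness of width $S$ and degree $2SD$ on $[0,1]$. If the circuit has precision $b$, we can arrange that $4^{-bS}\le Q\le(2n4^b)^S$ on $[0,1]^n$.*

*Proof.* Let $Y=Y(\mathbf x)$ be the output. For $\mu\ge0$ put
$$Q=\det(Y^tY+\mu^2I),\qquad Q_i=\mathbf e_i^t\,Y\,\mathrm{adj}(Y^tY+\mu^2I)\,Y^t\mathbf e_i.$$
These polynomials have degree at most $2SD$. Where $Q>0$, the ratio $Q_i/Q$ is the $i$-th diagonal entry of $\Pi=Y(Y^tY+\mu^2I)^{-1}Y^t$. This matrix satisfies $0\preceq\Pi\preceq I$ and $\mathrm{tr}\,\Pi\le S$.

For the first claim, let $S'\ge1$ be the largest rank of $Y(\mathbf x)$ on $[0,1]^n$. Keep only $S'$ columns that are independent at some point, and take $\mu=0$. Then $Q\not\equiv0$. Where $Q>0$, the kept columns span the original column space and $\Pi$ is the orthogonal projector onto it. So $\Pi_{ii}\ge3/4$ if $i$ leads. Where $Q=0$, all $Q_i$ vanish by continuity, because $0\le Q_i\le Q$ on the dense set $\{Q>0\}$.

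For the second claim, keep all columns and take $\mu=2^{-b}$. Then $Q\ge\mu^{2S}$, and Hadamard's inequality gives $Q\le(2n4^b)^S$. Suppose that $i$ leads. Setting to zero the singular values of $Y$ that are at most $\mu$ changes each entry by at most $\mu$. By Definition 1, the projection of $\mathbf e_i$ onto the span of the remaining left singular vectors has squared length at least $3/4$. These vectors are eigenvectors of $\Pi$ with eigenvalues at least $1/2$. Hence $\Pi_{ii}\ge3/8$. □

**Lemma 4.** *Take a witness of width $S$ and degree $m$ on $[a,a']$, and let $\Phi(t)=\max_{[a,t]^n}Q$. For $a\le t\le a'-\delta$,*
$$\Phi(t+\delta)\ge\frac{n}{3S(m+1)^2}\,\Phi(t).$$

*Proof.* Choose $\mathbf x\in[a,t]^n$ with $Q(\mathbf x)=\Phi(t)$. For $U\subseteq\{1,\dots,n\}$, let $\mathbf x^U$ be $\mathbf x$ with the coordinates in $U$ replaced by $t+\delta$. Put
$$H(U)=Q(\mathbf x^U)-3\sum_{i\in U}Q_i(\mathbf x^U),\qquad G(q)=\sum_Uq^{|U|}(1-q)^{n-|U|}H(U).$$
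The function $H$ is a polynomial of degree at most $m+1$ in the indicator variables of $U$. Since $G(q)$ is its mean under independent Bernoulli($q$) indicators, $\deg G\le m+1$.

Let $M=\Phi(t+\delta)$. All values of $H$ lie in $[-(3S-1)M,M]$, and hence so do the values of $G$ on $[0,1]$. By (F1), $|G'(0)|\le3S(m+1)^2M$.

The index $i$ leads at $\mathbf x^{\{i\}}$, so $H(\{i\})\le0$. Also $H(\emptyset)=\Phi(t)$. Therefore
$$G'(0)=\sum_i\big(H(\{i\})-H(\emptyset)\big)\le-n\Phi(t),$$
and the lemma follows. □

*Proof (of Theorem 1).* We may assume that $\kappa>0$. Take a witness from Lemma 3. Since $2SD+1\le3SD$, Lemma 4 gives $\Phi(t+\delta)\ge e^\kappa\Phi(t)$. As $\lfloor1/(2\delta)\rfloor\ge1/(4\delta)$, we obtain
$$\Phi(1)\ge e^{\kappa/(4\delta)}\,\Phi(1/2).$$
Here $\Phi(1/2)>0$, because $Q$ is a nonzero polynomial that is nonnegative on the cube.

For $\mathbf x\in[0,1]^n$, the polynomial $u\mapsto Q(u\mathbf x)$ is bounded by $\Phi(1/2)$ on $[0,1/2]$. The affine map taking $[0,1/2]$ to $[-1,1]$ sends $1$ to $3$. So (F2) gives $\Phi(1)\le6^{2SD}\Phi(1/2)$. Comparing the two bounds proves (3.1), since $8\ln6<15$.

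At precision $b$, use the second witness of Lemma 3. It gives
$$e^{\kappa/(2\delta)}\le\Phi(1)/\Phi(0)\le(2n16^b)^S,$$
which proves (3.2). □

For Theorem 2 we restrict the eigenvalues to a short interval, on which the circuit is close to a polynomial of much smaller degree.

*Proof (of Theorem 2).* Let $d$ be the depth and $D=2^d$. The output $\mathbf y(\mathbf x)$ satisfies $\|\mathbf y\|\le\sqrt n\,2^b\le4^b$ on $[0,1]^n$. Put
$$w=(3b+3)\delta\le6b\delta\le1,\qquad a=\tfrac{1-w}2,\qquad J=[a,a+w],\qquad k=\lceil3Dw\rceil+3b+4.$$
Let $\mathbf p$ be the Taylor polynomial of $\mathbf y$ of total degree $k$ at $\mathbf c=(\frac12,\dots,\frac12)^t$.

Fix $\mathbf u\in[-1,1]^n$ and write $\mathbf y(\mathbf c+s\mathbf u/2)=\sum_j\mathbf f_js^j$. This has length at most $4^b$ for $s\in[-1,1]$. Apply (F2), and Cauchy's estimate on $|s|=2w$, to its inner product with any real unit vector. This gives $\|\mathbf f_j\|\le4^be^{2Dw}(2w)^{-j}$. The points $\mathbf c+w\mathbf u/2$ fill $J^n$, so on $J^n$
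$$\|\mathbf y-\mathbf p\|\le4^be^{2Dw}2^{-k}\le2^{-b}/16.$$

If $i$ leads at a point of $J^n$, then $\|\mathbf y\|\ge2^{-b}$ and $|y_i|\ge\frac{\sqrt3}2\|\mathbf y\|$ there. Hence $|p_i|\ge\frac34\|\mathbf p\|$ and $\|\mathbf p\|\ge2^{-b-1}$. Thus $Q=\|\mathbf p\|^2$ and $Q_i=p_i^2$ form a witness of width $1$ and degree $2k$ on $J$, with
$$\Phi(a+\delta)\ge4^{-b-1},\qquad\Phi(a+w)\le4^{2b+1}.$$
Applying Lemma 4 a total of $3b+2$ times gives $n/(3(2k+1)^2)\le4$. Since $2k+1\le36Db\delta+17b$, we get $\sqrt n\le126Db\delta+60b$. Finally $60b\le\sqrt n/2$, so $D\ge\sqrt n/(252\,b\delta)$. □

## 4 Arithmetic PCA with limited precision

We now match Theorem 2. For each guess $s$ of $\lambda_1$ on a grid, the algorithm forms a power iterate scaled for that guess. It adds these iterates with weights that switch off the guesses that are too low.

With $b$ bits, a guess that is too high by about $b\delta$ still leaves a usable signal, so a coarse search should be enough. However, the low guesses must then be suppressed by a factor $2^{-b}$. Doing this directly would cost back the factor $b$ in the degree.

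We therefore count the eigenvalues near or above $s$ at several resolutions. A coarse count suppresses $s$ only when it is large, and detecting a large count is cheap. When a coarse count is small, the next finer count lies in a short range, so a polynomial of low degree can process it.

### 4.1 Multiscale counting algorithm

Let $\Lambda=C_0\ln(n/\delta)$, where $C_0$ is a sufficiently large absolute constant. In this section, implied constants in bounds stated in terms of $\Lambda$ do not depend on $C_0$. The parameters are an integer $r\ge1$ and a real $\rho\ge\Lambda^2$ with $\rho^r\le1/\delta$. For $0\le j\le r$ put
$$w_j=\delta\rho^j,\qquad B_j=14\Lambda\rho^j,\qquad\theta_j=\tfrac12(\rho/\Lambda^2)^{2j}.$$
Let $K_j=4\theta_{j+1}$ for $j<r$, and let $K_r=2n$. The guesses form the grid $\mathcal G=\delta\mathbb Z\cap[0,3]$, which has at most $4/\delta$ points. For large $C_0$,
$$2ne^{-\Lambda}B_j/\theta_j\le\ln2,\qquad4^{r+2}\le e^\Lambda,\qquad 24n^2e^{-\Lambda}\le\delta.\tag{4.1}$$

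**Counts.** The count at resolution $w_j$ is
$$c_j(s)=\sum_{i=1}^n\sigma\big(\Lambda(\lambda_i-s)/w_j\big).$$
By (F5), there is a polynomial $h_{j,s}$ of degree $O(\Lambda^2/w_j)$, bounded by $2$ on $[0,1]$, such that $\tilde c_j(s)=\mathrm{tr}\,h_{j,s}(A)$ satisfies
$$c_j(s)\le\tilde c_j(s)\le c_j(s)+ne^{-\Lambda}.\tag{4.2}$$

**Weights.** By (F3), there is a polynomial $p_j$ of degree $m_j=O\big(B_j(1+\sqrt{K_j/\theta_j})\big)$ with
$$e^{-B_jc/\theta_j}\le p_j(c)\le e^{-B_jc/\theta_j}+e^{-B_j}\qquad(0\le c\le K_j).\tag{4.3}$$
For $j<r$ we have $m_j=O(B_{j+1}/\Lambda^2)$. The $B_j$ grow geometrically, so for large $C_0$
$$\Lambda\sum_{i<j}m_i\le B_j/2\qquad(0\le j\le r).\tag{4.4}$$

**Filter.** Let $m=\lceil6\Lambda/\delta\rceil$ and $\psi(y)=(1+y/6)^m$. The filter $\varphi$ is the bounded version of $\psi$ constructed in Lemma 5.

---

**Algorithm 1: Multiscale counting PCA**

**Input:** an admissible pair $(A,\mathbf g)$.
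**Output:** a vector $\mathbf y$, to be normalized by the client.

1. For $s\in\mathcal G$ and $0\le j\le r$, compute $E_j(s)\leftarrow p_j(\mathrm{tr}\,h_{j,s}(A))$.
2. For $s\in\mathcal G$, compute $W(s)\leftarrow\prod_{j=0}^rE_j(s)$ by a balanced tree.
3. Return $\mathbf y\leftarrow\sum_{s\in\mathcal G}W(s)\,\varphi(A-sI)\,\mathbf g$.

---

Polynomials in $A$ are evaluated in the Chebyshev basis of $[0,1]$, and $p_j$ is evaluated in that of $[0,K_j]$.

### 4.2 Correctness proof

**Theorem 3.** *Let $r\ge1$, $\rho\ge\Lambda^2$ and $\rho^r\le1/\delta$. Algorithm 1 is a PCA circuit of error $1/n$, size $\mathrm{poly}(n/\delta)$, precision $O(\Lambda^2\rho^r)$ and depth at most*
$$\log\frac{\rho+\sqrt n\,(\Lambda^2/\rho)^r}{\delta}+O(\log\Lambda).$$

**Corollary 2.** *There is an absolute constant $C$ such that the following holds. Let $C\log^5(n/\delta)\le b\le\min\{1/(6\delta),\sqrt n/120\}$, and put $L=\log\log(n/\delta)$. Then*
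$$-8\le d(n,\delta,b)-\log\frac{\sqrt n}{b\delta}\le O\big(\sqrt{L\log n}+L\big).$$
*If also $b\le n^{1/2-\alpha}$, the upper bound improves to $O_\alpha(L)$.*

*Proof.* The lower bound is Theorem 2. Take $C=C_0^5$, so that $R=b/\Lambda^3\ge\Lambda^2$, and let $r_0=\lfloor\log R/(2\log\Lambda)\rfloor\ge1$. For an integer $k\ge1$, apply Theorem 3 with $r=\min\{k,r_0\}$ and $\rho=R^{1/r}$. The precision is $O(b/\Lambda)\le b$.

We have $\Lambda^2\le\rho\le\max\{b^{1/k},\Lambda^4\}$ and $\sqrt n/b\ge1$. So the depth is at most
$$\log\frac{b^{1/k}+\sqrt n/b}{\delta}+O(k\log\Lambda).$$
For the first claim take $k=\lceil\sqrt{\log n/\log\Lambda}\,\rceil$. For the second take $k=\lceil1/(2\alpha)\rceil$, so that $b^{1/k}\le n^\alpha\le\sqrt n/b$. □

The proof of Theorem 3 uses two lemmas.

**Lemma 5.** *There is a polynomial $\varphi$ of degree $O(\Lambda^2/\delta)$ with $0\le\varphi\le2$ on $[-3,1]$ such that*
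$$\varphi(y')\le2e^{-\Lambda}\varphi(y)\quad\text{if }-3\le y'\le y-\delta\text{ and }y\le0,\tag{4.5}$$
$$\varphi(y)\ge\tfrac12e^{-5\Lambda\rho^j}\quad\text{if }-2w_j\le y\le0.\tag{4.6}$$

*Proof.* For each integer $0\le k\le\log m$, take $\chi_k$ from (F4) with $a=2^k/m$ and $\eta=e^{-2^{k+1}}$. Each $\chi_k$ has degree $O(m)$. So $\varphi=\psi\prod_k\chi_k$ has degree $O(m\log m)=O(\Lambda^2/\delta)$.

On $[0,1/m]$ we have $\varphi\le e^{1/6}$. If $2^k/m\le y\le\min\{2^{k+1}/m,1\}$, then $\varphi(y)\le e^{my/6}\chi_k(y)\le1$. On $[-3,0]$ we have $\psi/2\le\varphi\le\psi\le1$, because $\sum_ke^{-2^{k+1}}<1/2$.

Now (4.5) follows from $\psi(y')/\psi(y)\le(1-\delta/6)^m\le e^{-\Lambda}$. For (4.6), use $\psi(y)\ge e^{my/3}$ on $[-3,0]$ and $m\le7\Lambda/\delta$. □

Call level $j$ *saturated at $s$* if $c_j(s)\ge\theta_j$. Call $s$ *free* if no level is saturated at $s$. Let $s_j$ be the least grid point with $s_j\ge\lambda_1+w_j$. Then $s_j\le\lambda_1+2w_j\le3$.

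**Lemma 6.** *For every admissible input the following hold.*

*(a) If $s\in\mathcal G$ is free, then $s>\lambda_1$ and $W(s)>0$.*

*(b) The point $s_r$ is free, and $W(s_r)\ge2^{-r-1}$.*

*(c) If $j$ is the largest level saturated at $s\in\mathcal G$, then $s_j$ is free and $|W(s)|\le4^{r+1}e^{-B_j/2}\,W(s_j)$.*

*Proof.* Each $c_j$ is decreasing in $s$ and at most $n$. Also $c_j\le2c_{j+1}$, since $\sigma(\rho u)\le2\sigma(u)$ for all real $u$.

If level $i$ is not saturated at $s$, then $\tilde c_i(s)\le K_i$. In that case (4.1)–(4.3) give
$$\tfrac12e^{-B_ic_i(s)/\theta_i}\le E_i(s)\le2e^{-B_ic_i(s)/\theta_i}.\tag{4.7}$$
If $s\ge\lambda_1+w_j$ and $i\le j$, then every term of $c_i(s)$ is at most $e^{-\Lambda}$. The same inequalities then give
$$c_i(s)\le ne^{-\Lambda}<\theta_i,\qquad E_i(s)\ge\tfrac12.\tag{4.8}$$

If $s\le\lambda_1$, then $c_0(s)\ge1/2=\theta_0$. Together with (4.7), this proves (a). Part (b) follows from (4.8).

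For (c), first note that $s<\lambda_1+w_j\le s_j$ by (4.8). We treat three ranges of levels.

*Levels $i>j$.* Here $c_i(s_j)\le c_i(s)<\theta_i$. Together with (4.8), this shows that $s_j$ is free. By (4.7), $0<E_i(s)\le4E_i(s_j)$.

*Level $j$.* If $j<r$, then $c_j(s)\le2c_{j+1}(s)<2\theta_{j+1}$. If $j=r$, then $c_j(s)\le n$. In both cases $\theta_j\le\tilde c_j(s)\le K_j$. So $0<E_j(s)\le2e^{-B_j}\le4e^{-B_j}E_j(s_j)$.

*Levels $i<j$.* The count may lie outside $[0,K_i]$. However, $|p_i|\le2$ on $[0,K_i]$, and $2\tilde c_i(s)/K_i-1\in[-1,n]$ because $K_i\ge2$. By (F2),
$$|E_i(s)|\le2(2n)^{m_i}\le2e^{\Lambda m_i}\le4e^{\Lambda m_i}E_i(s_j).$$

Multiplying these bounds and using (4.4) proves (c). □

*Proof (of Theorem 3).* **Accuracy.** Let the input be good. We have $\mathbf y=f(A)\mathbf g$ with $f(x)=\sum_sW(s)\varphi(x-s)$. Put
$$F=\sum_{s\text{ free}}W(s)\,\varphi(\lambda_1-s).$$
All terms are nonnegative by Lemma 6(a). By (4.6), $F\ge\frac12e^{-5\Lambda\rho^j}W(s_j)$ whenever $s_j$ is free. In particular $F\ge2^{-r-2}e^{-5\Lambda\rho^r}$.

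By (4.5), the free points contribute at most $2e^{-\Lambda}F$ in total to $f(\lambda_i)$ for each $i\ge2$. Now take a point that is not free, with largest saturated level $j$. By Lemma 6(c) and (4.1), its contribution to any $f(\lambda_i)$ has absolute value at most
$$2\cdot4^{r+1}e^{-7\Lambda\rho^j}W(s_j)\le4^{r+2}e^{-2\Lambda\rho^j}F\le e^{-\Lambda}F.$$
There are at most $4/\delta$ such points. Hence $f(\lambda_1)\ge F/2$, and $|f(\lambda_i)|\le6e^{-\Lambda}F/\delta$ for $i\ge2$. It follows that
$$\tan\angle(\mathbf y,\mathbf v_1)\le\frac{12ne^{-\Lambda}}\delta\le\frac1{2n},\qquad\|\mathbf y\|\ge\frac F{2n}\ge e^{-7\Lambda\rho^r}.$$

**Depth.** The value $E_j(s)$ has depth at most $\log(m_j\Lambda^2/w_j)+O(1)$. For $j<r$ we have $m_j\Lambda^2/w_j=O(\Lambda\rho/\delta)$. For $j=r$,
$$m_r\Lambda^2/w_r=O\Big(\Lambda^3\delta^{-1}\big(1+\sqrt n\,(\Lambda^2/\rho)^r\big)\Big).$$
The filters have depth $\log(\Lambda^2/\delta)+O(1)$ and are computed in parallel with the weights. The final products add $O(\log(r+2))=O(\log\Lambda)$ levels. This gives the stated depth. All degrees are $\mathrm{poly}(n/\delta)$, and hence so is the size.

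**Precision.** On admissible inputs, the Chebyshev polynomials of $2A-I$ have entries bounded by $1$. Those used for $p_r$ are also bounded by $1$, and those used for $p_i$ with $i<r$ are bounded by $e^{\Lambda m_i}$. All Chebyshev coefficients are bounded by $4$. By (4.4), all gate values and weights are therefore at most $e^{O(\Lambda\rho^r)}$. Each path has $O(\Lambda)$ gates, so Lemma 1 gives precision $O(\Lambda^2\rho^r)$. □

## 5 Arithmetic PCA for small gaps

In the range of Theorem 2, the depth is always at least $\log(1/\delta)-2$. With more precision, the delayed normalization can absorb the denominator of a rational approximation. This makes the dependence on $\delta$ exponentially better.

**Theorem 4.** *(a) There is a circuit of depth $O(\log n+\log\log(1/\delta))$ that outputs vectors $\mathbf y_1,\dots,\mathbf y_n$ with the following property. Suppose that the input is admissible, that $|\lambda_k-\lambda_i|\ge\delta$ for all $i\ne k$, and that $|\langle\mathbf g,\mathbf v_k\rangle|\ge1/n$. Then $\mathbf y_k\ne\mathbf 0$ and $\sin\angle(\mathbf y_k,\mathbf v_k)\le1/n$. The size and precision of the circuit are $\mathrm{poly}(n,\log(1/\delta))$.*

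*(b) Every PCA circuit of error $1/2$ has depth at least $\log\ln(1/\delta)-4$.*

**Corollary 3.** *As $n/\delta\to\infty$,*
$$d(n,\delta)=\Theta\big(\log\min\{n,1/\delta\}+\log\log(n/\delta)\big).$$

*Proof.* For the upper bound, use Lemma 2(a) if $1/\delta\le n$, and Theorem 4(a) otherwise. For the lower bound, (3.1) shows that either $D\ge n^{1/4}$ or $15\delta D\ge\ln(\sqrt n/27)$. In both cases the depth is at least $\frac18(\log\min\{n,1/\delta\}+\log\log n)-O(1)$. Combine this with Theorem 4(b). □

*Proof (of Theorem 4).* (a) Let $K=\lceil\log(1/\delta)\rceil$, $m=\lceil\log2n\rceil$ and $\tau=9^{-m}\le1/(8n^3)$. Following Newman [14], put
$$N(y)=\prod_{h=0}^K(y+2^{-h})^{2m}.$$
For $y\in[\delta,1]$, every ratio $|y-2^{-h}|/(y+2^{-h})$ is at most $1$, and one of them is at most $1/3$. Hence $N(-y)\le\tau N(y)$. Also $N(y)+N(-y)\ge N(0)=2^{-mK(K+1)}$ for all real $y$. Define
$$\Gamma(x,z)=\det\big(N(xI-A)+zN(A-xI)\big)=\prod_{j=1}^n\big(N(x-\lambda_j)+zN(\lambda_j-x)\big).$$
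Let $\Gamma_k(x)$ be the coefficient of $z^{k-1}$ in the power series $2\Gamma(x,z)/(1+z)$.

For fixed $i$, let $X_i$ be a sum of independent bits indexed by $j\ne i$, where bit $j$ equals $1$ with probability
$$\frac{N(\lambda_j-\lambda_i)}{N(\lambda_j-\lambda_i)+N(\lambda_i-\lambda_j)}.$$
The factor $j=i$ of $\Gamma(\lambda_i,z)$ is $N(0)(1+z)$. Therefore
$$\pi_{ik}:=\frac{\Gamma_k(\lambda_i)}{\Gamma(\lambda_i,1)}=\Pr[X_i=k-1].$$

Suppose that $\lambda_k$ is $\delta$-separated from the other eigenvalues. Each of the following holds with probability at least $1-n\tau$.

- For $i=k$, exactly the bits $j<k$ equal $1$, so $X_i=k-1$.
- For $i>k$, all bits $j\le k$ equal $1$, so $X_i\ge k$.
- For $i<k$, all bits $j\ge k$ equal $0$, so $X_i\le k-2$.

Thus $\pi_{kk}\ge1-n\tau$, and $0\le\pi_{ik}\le n\tau$ for $i\ne k$.

The circuit substitutes $A$ for $x$ in the univariate polynomials $\Gamma_k(x)$ and $\Gamma(x,1)$, and outputs
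$$\mathbf y_k=\Gamma_k(A)\,\mathrm{adj}\big(\Gamma(A,1)\big)\,\mathbf g=\Delta\sum_i\pi_{ik}\langle\mathbf g,\mathbf v_i\rangle\mathbf v_i,\qquad\Delta=\prod_i\Gamma(\lambda_i,1)\ge N(0)^{n^2}.$$
Hence $\tan\angle(\mathbf y_k,\mathbf v_k)\le2n^2\tau\le1/(2n)$ and $\|\mathbf y_k\|\ge N(0)^{n^2}/(2n)$.

It remains to bound the cost. Let $P=n\deg N$. The coefficients of $\Gamma$ are fixed linear combinations of its values on $\{0,\dots,P\}^2$, with weights $2^{\mathrm{poly}(P)}$. Each value is the determinant of a matrix that is computed in depth $O(\log P)$. Determinants and adjugates have division-free circuits of polynomial size with $O(\log n)$ layers of matrix products [4].

So the whole circuit has size $\mathrm{poly}(P)$ and $O(\log P)$ gates on each path. Each gate at most squares a bound on the values, or multiplies it by $2^{\mathrm{poly}(P)}$. All values are therefore at most $2^{\mathrm{poly}(P)}$. The proof of Lemma 1 applies to each $\mathbf y_k$ and gives precision $\mathrm{poly}(P)$.

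(b) Let the circuit have depth $d$, and put $D=2^d$. Let $\mathbf y(u)$ be its output on $A=\mathrm{diag}(\frac{1+u}2,\frac{1-u}2,0,\dots,0)$ and $\mathbf g=n^{-1/2}(1,\dots,1)^t$. This input is good for $\delta\le|u|\le1$.

The polynomial $F(u)=y_1(u)\,y_2(-u)$ has degree at most $2D$. On $[\delta,1]$ it is nonzero and satisfies $|F(u)|\ge3|F(-u)|$. We now use Newman's integral argument. For every complex $z\neq 0$,
$$\int_\delta^1\ln\left|\frac{u-z}{u+z}\right|\frac{du}u\le\int_0^\infty\ln\frac{u+|z|}{\big|u-|z|\big|}\,\frac{du}u=\frac{\pi^2}2,$$
and for $z=0$ the left side vanishes. Summing over the roots $z$ of $F$ gives $\ln3\cdot\ln(1/\delta)\le\pi^2D$. Hence $D\ge\ln(1/\delta)/10$. □
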